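# Real-time asymptotic equivalence of regular parametric data streams under gradual change

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basu and Proksch monitor runners for fatigue by replacing each observation with the outcome of a level-$\alpha$ test. We ask what such a reduction has to cost, and answer a more general question. Take two regular families on a compact convex parameter set in $\mathbb R^d$. Let the parameter leave a known initial value along a path of Hölder smoothness $s\in(1/2,1]$, on a time scale that starts at $n$ and grows with elapsed time. We prove that a stream from the first family can be converted into a stream from the second, without delay or look-ahead and with total variation error tending to zero as $n\to\infty$, if and only if the first family has at least the Fisher information of the second. For any fixed $\eta>0$, the error over the whole infinite stream can be made $O(n^{-(2s-1)/(4s+2)+\eta})$, even if the path reacts to the converted data. For any two different one-parameter exponential families with equal Fisher information, neither the exponent nor the condition $s>1/2$ can be improved, even offline. For a scalar parameter in a sufficiently short interval, we obtain randomized local tests of any prescribed asymptotic level that are asymptotically independent and asymptotically lose no information.

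## 1. Introduction

A device that monitors a person or a machine has to act while the data are still arriving. It is therefore attractive to turn a complicated stream into a simple one whose theory is known. Basu and Proksch (2023) do this for biomechanical data. Each stride of a runner is reduced to a test decision $\Phi_t\in\{0,1\}$, the decisions are modelled as independent, and fatigue is reported when
$$M_t=\sum_{i\le t}\Phi_i-t\alpha$$
crosses a time-uniform bound. The change of interest sets in gradually. Their simulations show that the level $\alpha$ matters, and they work with $\alpha=0.22$. This leaves a basic question: how much must be lost when data are replaced, as they arrive, by independent test decisions?

For a sample that is available in full, such questions belong to Le Cam's theory of asymptotic equivalence. Grama and Nussbaum (1998, 2002) showed that regular regression models with a scalar parameter of smoothness above $1/2$ are equivalent to Gaussian ones. Their proof rests on the Hungarian construction, which uses later observations to build earlier ones. An equivalence of that kind does not carry stopping times to stopping times. It also cannot be used when decisions influence later data, as when a runner slows down after a warning.

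**Our contributions:** We develop an equivalence theory that respects time, for the regular families and gradual paths specified in Section 2.

1. If one family has at least the Fisher information of another, its stream can be converted into the other in real time. The parameter may be a vector, the horizon is infinite, and feedback is allowed (Theorem 1).
2. The information condition is necessary. For one-parameter exponential families with equal information, the smoothness threshold and the error exponent are optimal even among conversions that see the entire future (Theorem 2).
3. For a scalar parameter, we identify the best power curve that asymptotically independent local tests can have. As long as this curve stays below one, tests attaining it can reproduce every monitoring rule based on the full data (Corollary 2).

Sections 2 and 3 contain the model, the definitions and earlier work. Section 4 states the results and describes the main device, a store that evens out a random flow of information. Section 5 returns to local tests. The theorems are proved in the Appendix.

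## 2. Basic model assumptions

Let $\Theta\subset\mathbb R^d$ be compact and convex with non-empty interior. Given the past, the observation at time $t$ has law $P_{\theta_t}$ on a standard Borel space.

We call $(P_\theta)_{\theta\in\Theta}$ *regular* if its members are distinct and mutually absolutely continuous, and there are $\mathbb R^d$-valued scores $\ell_c$ such that, uniformly in $c,\theta\in\Theta$:

- **(R1)** $\big\|\sqrt{dP_\theta/dP_c}-1-\tfrac12(\theta-c)^\top\ell_c\big\|_{L^2(P_c)}\le C|\theta-c|^2$.
- **(R2)** $E_c\ell_c=0$, and $E_c|\ell_c|^p\le C_p$ for every $p\ge1$.
- **(R3)** The Fisher information $I_P(c)=E_c\ell_c\ell_c^\top$ is positive definite and Lipschitz in $c$.

Examples are the Gaussian, Bernoulli, multinomial, Poisson and gamma families, away from the boundaries of their parameter spaces.

The initial state $\theta_0\in\Theta$ is known. For $0<s\le1$ and $L>0$, the class $\mathcal C_n$ of *gradual paths* consists of the sequences $(\theta_t)_{t\ge0}$ in $\Theta$ that start at $\theta_0$ and satisfy
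$$|\theta_t-\theta_u|\le L\Big(\frac{t-u}{n+u}\Big)^s,\qquad 0\le u<t. \tag{1}$$
It contains $\theta_t=f(\min\{t/n,1\})$ for every $s$-Hölder $f:[0,1]\to\Theta$ with constant $L/2$ and $f(0)=\theta_0$. Thus the onset and shape of the change are unknown, and its total size need not be small. The *null path* is $\theta_t\equiv\theta_0$.

## 3. Mathematical preliminaries

We write $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, so that $H^2/2\le\mathrm{TV}\le H$. For symmetric matrices, $\preceq$ is the semidefinite order and $\|\cdot\|$ is the operator norm.

**Definition 1 (Sources and converters).** A *source* receives $\theta_t$ at time $t$ and emits a measurable function of $\theta_1,\dots,\theta_t$ and a private random seed. The source $\mathsf P$ emits a fresh draw from $P_{\theta_t}$.

A *converter* $K$ reads $X_t$ at time $t$ and emits $Y_t=K_t(X_1,\dots,X_t,U)$, where $U$ is an independent seed. It never sees the path. Attaching it to $\mathsf P$ gives a source $K\mathsf P$.

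**Definition 2 (Scenarios).** A *scenario* in a class $\mathcal C$ chooses $\theta_t$ as a measurable function of the observations emitted before time $t$ and of its own independent seed, always producing a path in $\mathcal C$. For two sources, $d_{\mathcal C}(\mathsf S,\mathsf S')$ is the supremum, over these scenarios, of the Hellinger distance between the two joint laws of the scenario's seed and the entire emitted stream.

Deterministic paths are special scenarios.

### 3.1. Related literature

#### 3.1.1. Asymptotic equivalence

The nonparametric theory begins with Brown and Low (1996) and Nussbaum (1996). The closest results to Theorem 1 are those of Grama and Nussbaum (1998, 2002), which are offline and concern a scalar parameter. From this literature we take the idea of converting one half of the data around an estimate computed from the other half. Grama and Neumann (2006) used a Skorokhod embedding to prove an offline equivalence for autoregression.

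Failure at smoothness $1/2$ was shown for several models by Brown and Zhang (1998). Ray and Schmidt-Hieber (2018) found the exponent $(2s-1)/(4s+2)$ for the offline comparison of Poisson processes with white noise. Our lower bound follows their strategy of comparing Bayes risks over many small bumps.

#### 3.1.2. Sequential experiments and couplings

Greenshtein (1996) studied exact comparison of sequential experiments. Hirano and Porter (2023) give Gaussian representations of sequential procedures under local parametric alternatives. Bartl et al. (2025) couple random walks with Brownian motion by applying the construction of Komlós, Major and Tusnády (1975) in blocks, allowing a penalized look-ahead. We know of no earlier equivalence without look-ahead between different families over a nonparametric class of paths.

#### 3.1.3. One-bit inference

If each bit depends only on the current observation and earlier bits, the best efficiency for a Gaussian mean is $2/\pi$. An encoder that sees the whole sample loses nothing (Kipnis and Duchi, 2019). Our tests may use earlier observations, but must be issued immediately and behave like independent tests along every gradual path.

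#### 3.1.4. Martingale embeddings

We represent a score as the end point of a continuous martingale, following Bass (1983). Eldan, Mikulincer and Zhai (2020) used concentration of the matrix quadratic variation of such martingales for Gaussian approximation. The additional ingredient here is the store of Section 4.2.

## 4. Theoretical results

Put
$$\rho=\max\Big\{0,\frac{2s-1}{4s+2}\Big\}.$$

**Theorem 1.** Let $(P_\theta)$ and $(Q_\theta)$ be regular, with $I_Q\preceq I_P$ on $\Theta$. Fix $s\in(1/2,1]$, $L>0$ and $\eta>0$. There are converters $K_n$ such that
$$d_{\mathcal C_n}(K_n\mathsf P,\mathsf Q)\le Cn^{-\rho+\eta}. \tag{2}$$
On the null path, the Hellinger distance is $O(n^{-A})$ for every $A$. In particular, if $I_P=I_Q$, each stream can be converted into the other.

**Remark 1.** If $\theta_0$ is unknown, (2) remains true when the converter is given a training sample of $\lceil n^{2s/(2s+1)}\rceil$ draws from $P_{\theta_0}$.

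**Corollary 1.** Under the assumptions of Theorem 1, consider a sequential decision problem whose loss is a $[0,1]$-valued function of the path and all actions. The path may respond to earlier actions, provided it stays in $\mathcal C_n$. For every strategy using $\mathsf Q$ there is a randomized strategy using $\mathsf P$ whose risk differs by at most $Cn^{-\rho+\eta}$, uniformly over such problems.

*Proof.* Run the strategy on the output of $K_n$. The strategy and the mechanism generating the path together form a scenario. ∎

### 4.1. Properties of the bound

For the converse we allow look-ahead and drop feedback. Define
$$\delta_n=\inf_K\ \sup_{(\theta_t)\in\mathcal C_n}\mathrm{TV}\Big(K\bigotimes_{t\ge1}P_{\theta_t},\ \bigotimes_{t\ge1}Q_{\theta_t}\Big),$$
where $K$ ranges over all Markov kernels between entire streams.

A *one-parameter exponential family* will mean densities $\exp\{a(\theta)T(x)-\psi(a(\theta))\}$, where $T$ is non-degenerate, $a$ is smooth with $a'\ne0$, and $a(\Theta)$ lies in the interior of the natural parameter space. Two such families are *different* unless a fixed affine image of one statistic $T$ has the law of the other for every $\theta$.

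**Theorem 2.** Let both families be regular, $0<s\le1$ and $L>0$.

(a) If $\liminf_n\delta_n=0$, then $I_Q\preceq I_P$ on $\Theta$.

(b) Let $d=1$, and let the families be different one-parameter exponential families with $I_P=I_Q$. For every $\eta>0$ there is $c_\eta>0$ such that
$$\delta_n\ge c_\eta n^{-(1+\eta)\rho}$$
for all large $n$. In particular, $\delta_n$ stays away from zero when $s\le1/2$.

For the pairs in (b), working in real time therefore changes neither the smoothness threshold nor the error exponent.

### 4.2. Conversion procedure

A *packet* of size $V\succeq0$ and parameter $g\in\mathbb R^d$ is a random vector with law $N(Vg,V)$. Packets can be pooled and split without knowing their parameters.

- The sum of independent packets is a packet. Sizes add, and so do means.
- A packet of size $V_1+V_2$ can be split into independent packets of sizes $V_1$ and $V_2$ with the same parameter. Indeed, the law of two such packets given their sum does not depend on $g$.

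Near a known parameter value, a block of $B$ observations behaves like a part of a packet. The size of this part is random, with mean close to $B\,\mathrm{Id}$ (Lemma 2). Over $r$ blocks, the surplus or deficit grows like $\sqrt r$. Holding it in a first-in-first-out queue would make the outputs about $\sqrt r$ blocks out of date, which is too much.

Instead we keep an amount of order $2^j$ in a tank that turns over in $4^j$ rounds. Only a share of order $2^{-j}$ of each output then has age $4^j$. Over that age a $1/2$-Hölder path moves by a multiple of $2^j$. Each tank therefore causes about as much bias as a delay of one round.

**Algorithm 1 (The store).**

1. Fix the block size $B$ and the number of rounds $r$. Let $J\ge1$ be minimal with $4^J\ge r$. Put $\lambda_j=4^{-j}$ for $0\le j<J$, $\lambda_J=0$, and $z_0=\dots=z_J=0$.
2. Fill the *counter* with a packet of size $2B\,\mathrm{Id}$. Fill tank $j$, for $1\le j\le J$, with a packet of size $2^{j-1}B\,\mathrm{Id}$. These packets are simulated independently with parameter $0$.
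3. In round $i=1,\dots,r$:
   - (a) A user works on the counter and leaves a packet of size $B(\mathrm{Id}+e_i)$.
   - (b) If $\|e_k+\dots+e_i\|>\frac19\sqrt{i-k+1}$ for some $k\le i$, close the store.
   - (c) Update $z_j\leftarrow(1-\lambda_j)z_j+e_i$ for all $j$. With $BV_j$ the present size of tank $j$, put
   $$F_j=4^{-j}V_j+\lambda_{j-1}z_{j-1}-\lambda_jz_j.$$
   - (d) Move the fraction $4^{-j}$ of each tank $j$ to the counter. Receive a fresh packet of size $B\,\mathrm{Id}$. Add a part of size $BF_j$ to each tank $j$, and the rest to the counter.
4. After closure, give the user a new simulated packet of size $2B\,\mathrm{Id}$ and parameter $0$ in each round.

## 5. Case study: independent local tests

### 5.1. Results

Let $(P_\theta)$ be regular on $\Theta=[\theta_0,\theta_+]$. For $\alpha\in(0,1)$, define
$$\varphi(\theta)=\arcsin\sqrt\alpha+\frac12\int_{\theta_0}^{\theta}\sqrt{I_P(x)}\,dx,\qquad p(\theta)=\sin^2\varphi(\theta).$$

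**Corollary 2.** Assume $\varphi(\theta_+)<\pi/2$. Fix $s\in(1/2,1]$, $L>0$ and $\eta>0$. For each $n$ there are randomized tests $\Phi_t=\Phi_t(X_1,\dots,X_t,U)$ with the following properties, uniformly over $\mathcal C_n$.

1. The law of $(\Phi_t)_{t\ge1}$ is within $Cn^{-\rho+\eta}$ in total variation of that of independent Bernoulli variables with means $p(\theta_t)$.
2. Every boundary that $M_t$ crosses with probability at most $\delta$ for independent level-$\alpha$ tests is crossed on the null path with probability at most $\delta+O(n^{-A})$, for every $A$.
3. For every stopping time based on $(X_t)$, there is a randomized stopping time based only on $(\Phi_t)$ whose law is within $Cn^{-\rho+\eta}$ of it in total variation.

Moreover, $p$ is the best possible power curve. Suppose some tests have property 1 with error $o(1)$ for a $C^2$ curve $q:\Theta\to(0,1)$ with $q'>0$ and $q(\theta_0)=\alpha$. Then $q\le p$.

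*Proof.* The Bernoulli family with mean $p(\theta)$ is regular, with information $4\varphi'^2=I_P$. Theorem 1 gives properties 1 and 2. For property 3, convert the decisions back into a $P$-stream and apply the given stopping time. For the last claim, Theorem 2(a) gives $2(\arcsin\sqrt q)'\le\sqrt{I_P}$, and we integrate. ∎

For example, take $P_\theta=N(\theta,1)$, $\theta_0=0$ and $\alpha=0.22$. At $\theta=1$, the most powerful test of a single observation rejects with probability about $0.59$. The tests above reject with probability close to $p(1)\approx0.70$. They gain by using information that earlier decisions left unused.

### 5.2. Conclusion

For a regular scalar family and gradual change, the model of independent local tests need lose nothing asymptotically, at any level satisfying $\varphi(\theta_+)<\pi/2$. More generally, Fisher information alone decides which gradually changing regular streams can imitate one another in real time.

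The converters require both families to be known, so they are not distribution-free. Abrupt changes of fixed size are excluded by (1). We make no claim about performance at the sample sizes of a running trial.

# Appendix

## 6. Proofs of the theoretical results

Constants may depend on the families, $\Theta$, $s$, $L$ and $\eta$. They do not depend on the scenario or on the centre $c$ used below. A quantity is *negligible in $m$* if it is $O(m^{-A})$ for every $A$.

### 6.1. Proof of Theorem 1

#### 6.1.1. Outline of the proof

1. Lemma 1 gives rules for comparing sources under feedback.
2. Lemma 2 represents a block of data as a part of a packet.
3. Lemma 3 shows that the store supplies packets with nearly the current parameter.
4. Lemma 4 converts between data and Gaussians near a known centre.
5. Lemma 5 estimates that centre from earlier observations.

#### 6.1.2. Statement and proof of Lemmas 1–5

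Part (a) of the first lemma is the substitution principle familiar from cryptography; see Maurer (2002).

**Lemma 1.**

(a) Let a source $\mathsf S$ be part of a system whose remainder sees only what $\mathsf S$ emits, and feeds it only paths in $\mathcal C$. Replacing $\mathsf S$ by $\mathsf S'$ changes the law of the remainder by at most $d_{\mathcal C}(\mathsf S,\mathsf S')$ in Hellinger distance.

(b) Let $\mu,\mu'$ be laws of a finite or infinite sequence $(\xi_i)$. Declare some finite histories bad, and let $\mathcal B$ be the event that one occurs. Suppose that, until then, the two conditional laws of $\xi_i$ have squared Hellinger distance at most a non-random number $b_i$. Then
$$H^2(\mu,\mu')\le C\Big(\sum_i b_i+\mu'(\mathcal B)\Big).$$

*Proof.* In (a), the remainder of the system is itself a scenario.

For (b), let $\nu$ follow the transitions of $\mu$ until the first bad history, and those of $\mu'$ afterwards. Integrate the affinity $1-H^2/2$ one coordinate at a time. This gives $H^2(\nu,\mu')\le\sum b_i$ for every finite horizon, and hence in the limit.

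The laws $\mu$ and $\nu$ agree outside $\mathcal B$, so $H^2(\mu,\nu)\le2\nu(\mathcal B)$. Finally, $\sqrt{\nu(\mathcal B)}\le\sqrt{\mu'(\mathcal B)}+H(\nu,\mu')$. ∎

In Lemmas 2–4, fix a regular family and a centre $c\in\Theta$. Use the coordinate $h=I_P(c)^{1/2}(\theta-c)$, and write $P_h$ for the corresponding law. The score $\ell$ at $h=0$ then has covariance $\mathrm{Id}$. By (R1) and (R2), $H(P_h,P_{h'})\le C|h-h'|$.

**Lemma 2.** For every integer $B\ge1$ there is a law $\Pi_0$ of
$$\omega=(X_1,\dots,X_B,S,D)$$
under which the $X_t$ are independent with law $P_0$, and $0\preceq D\preceq2B\,\mathrm{Id}$. For every $g\in\mathbb R^d$,
$$\Pi_g=\exp\big(g^\top S-\tfrac12g^\top Dg\big)\,\Pi_0$$
is a probability law. These laws have the following properties.

(a) Let $\omega\sim\Pi_g$. Given $\omega$, let $Z'$ be a packet of size $2B\,\mathrm{Id}-D$ and parameter $g$. Then $Z=S+Z'$ is a packet of size $2B\,\mathrm{Id}$ and parameter $g$. The law of $(\omega,Z')$ given $Z$ does not depend on $g$.

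(b) $H^2(\Pi_g,\Pi_{g'})\le B|g-g'|^2$.

(c) If $B|g|^2\le1$, then $e=\mathrm{Id}-D/B$ satisfies, for all $A,p\ge1$,
$$\|E_{\Pi_g}e\|\le C|g|+C_AB^{-A},\qquad E_{\Pi_g}\|e\|^p\le C_pB^{-p/2}.$$

(d) Let $B|g|^2\le1$, with $g$ in the parameter set. Define $\widetilde\Pi_g$ by drawing the $X_t$ independently from $P_g$, and then $(S,D)$ from its conditional law under $\Pi_0$. Then, for every $A$,
$$H(\Pi_g,\widetilde\Pi_g)\le CB^{3/2}|g|^2+C_AB^{-A}.$$

*Proof.* Write $X=\chi(W_1)$, where $W$ is a real Brownian motion and $\chi$ is measurable with $X\sim P_0$. The martingale $E[\ell(X)\mid W_v,\ v\le u]$, $0\le u\le1$, is continuous and starts at zero. Its total quadratic variation matrix has mean $\mathrm{Id}$. By (R2) and the Burkholder–Davis–Gundy and Doob inequalities, every moment of this matrix is bounded.

Concatenate $B$ independent copies, and call the total quadratic variation $D^\circ$. Stop early if the largest eigenvalue of the quadratic variation reaches $2B$. Let $S$ and $D$ be the final value and quadratic variation of the stopped martingale. Novikov's criterion shows that $\Pi_g$ has mass one.

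The Marcinkiewicz–Zygmund inequality gives $E\|D^\circ-B\,\mathrm{Id}\|^p\le C_pB^{p/2}$. Early stopping therefore has negligible probability in $B$. Hence all moments of $\|D^\circ-D\|$ are negligible, and so is
$$E\Big|S-\sum_t\ell(X_t)\Big|^2=E\operatorname{tr}(D^\circ-D). \tag{3}$$

(a) At $g=0$, for every $v\in\mathbb R^d$,
$$Ee^{v^\top Z}=e^{B|v|^2}Ee^{v^\top S-v^\top Dv/2}=e^{B|v|^2}.$$
Thus $Z\sim N(0,2B\,\mathrm{Id})$. The joint law of $(\omega,Z')$ at $g$ has density $\exp(g^\top Z-B|g|^2)$ with respect to its law at $0$. This density depends only on $Z$, which proves both assertions.

(b) By (a), $\Pi_g$ is the image of $N(2Bg,2B\,\mathrm{Id})$ under a fixed kernel. Apply the data processing inequality.

(c) Put $R_g=d\Pi_g/d\Pi_0$. Since $R_g^2=R_{2g}e^{g^\top Dg}$, we have $ER_g^2\le e^{2B|g|^2}$, and so $\|R_g-1\|_2\le C\sqrt B|g|$. Under $\Pi_0$, the mean of $e$ is negligible and $E\|e\|^p\le C_pB^{-p/2}$. Both claims follow by Cauchy–Schwarz.

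(d) Under $\Pi_0$, $g^\top S$ is sub-Gaussian with variance proxy $2B|g|^2$. The bound $|e^x-1-x|\le x^2e^{|x|}$ therefore gives
$$\big\|\sqrt{R_g}-1-\tfrac12g^\top S\big\|_2\le CB|g|^2.$$
The square root of $d\widetilde\Pi_g/d\Pi_0$ is $\prod_t(1+u_t)$, where $u_t=\sqrt{dP_g/dP_0}(X_t)-1$. We have
$$\prod_t(1+u_t)-1-\sum_tu_t=\sum_tu_t\Big(\prod_{v<t}(1+u_v)-1\Big).$$
By independence and subadditivity of $H^2$ over products, each summand on the right has $L^2$ norm at most $C\sqrt B|g|^2$. By (R1), $\|u_t-\frac12g^\top\ell(X_t)\|_2\le C|g|^2$. Combining these bounds with (3) proves (d). ∎

Call a user of the store *admissible* if, in round $i$:

- it uses only the counter and fresh randomness, whose law may depend on earlier records;
- it produces a *record* that determines $e_i$;
- conditionally on the records so far, it leaves a packet of size $B(\mathrm{Id}+e_i)$ with the parameter that the counter had before.

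Independent seeds, such as that of a scenario, may be included as an initial record.

**Lemma 3.** Run Algorithm 1 with an admissible user. Suppose that the fresh packet of round $i$ has independent noise and a parameter $g_i$ determined by the records before round $i$. Suppose also that
$$|g_i|\le\varepsilon,\qquad |g_i-g_l|\le\varepsilon\sqrt{|i-l|/r}. \tag{4}$$
Then, until closure, every step is feasible. Given the earlier records, the counter at the start of round $i$ is a packet of size $2B\,\mathrm{Id}$ whose parameter $\bar g_i$ satisfies
$$|\bar g_i-g_i|\le CJ\varepsilon/\sqrt i. \tag{5}$$

*Proof.* **Sizes.** Let $z_j(i)$ and $F_j(i)$ be the values computed in round $i$. Let $BV_j(i)$ be the size of tank $j$ at the start of that round. Put $q_j=1-4^{-j}$, and $e_l=0$ for $l\le0$.

For $j<J$, summation by parts gives
$$z_j(i)=(1-q_j)\sum_{u\ge1}q_j^{u-1}(e_i+\dots+e_{i-u+1}).$$
By Jensen's inequality,
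$$(1-q_j)\sum_{u\ge1}q_j^{u-1}\sqrt u\le2^j. \tag{6}$$
Thus $\|z_j(i)\|\le2^j/9$ if the store remains open in round $i$. The same bound holds for $j=J$, because $\sqrt r\le2^J$.

The update in step 3(d) is
$$V_j(i+1)-V_j(i)=\lambda_{j-1}z_{j-1}(i)-\lambda_jz_j(i). \tag{7}$$
By induction, $V_j(i)=2^{j-1}\mathrm{Id}+z_j(i)-z_{j-1}(i)$. Consequently,
$$\|F_j(i)-2^{-j-1}\mathrm{Id}\|\le\tfrac19\big(\tfrac32+2+1\big)2^{-j}=2^{-j-1}.$$
So $0\preceq F_j(i)\preceq2^{-j}\mathrm{Id}$, and the fresh packet can be split as required.

Summing (7) over $j$ gives $e_i$. The new counter therefore has size $B(\mathrm{Id}+e_i)+B\,\mathrm{Id}-Be_i=2B\,\mathrm{Id}$.

**Laws.** The counter and tanks start as independent packets. An admissible user preserves this property conditionally on the records. So do pooling and splitting, because all sizes are determined by the records.

**Parameters.** At the start of round $i$, tank $j$ has size and conditional mean
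$$B\Big(2^{j-1}q_j^{i-1}\mathrm{Id}+\sum_{l<i}q_j^{i-1-l}F_j(l)\Big)
\quad\text{and}\quad
B\sum_{l<i}q_j^{i-1-l}F_j(l)g_l.$$
By (4) and (6), this mean differs from $BV_j(i)g_i$ by at most
$$B\varepsilon\big(2^{j-1}q_j^{i-1}+4^j/\sqrt r\big).$$
The counter receives the fraction $4^{-j}$ of this discrepancy. Since $2^{-j}q_j^{i-1}\le C/\sqrt i$, each tank contributes at most $CB\varepsilon/\sqrt i$. Hence
$$\big|2(\bar g_{i+1}-g_i)-(\mathrm{Id}+e_i)(\bar g_i-g_i)\big|\le CJ\varepsilon/\sqrt i.$$
Using $\|e_i\|\le1/9$ and (4), we obtain
$$|\bar g_{i+1}-g_{i+1}|\le\tfrac59|\bar g_i-g_i|+CJ\varepsilon/\sqrt i.$$
As $\bar g_1=0$ and $5\sqrt2/9<1$, induction proves (5). ∎

Let $\mathsf G$ be the source that emits $N(h_t,\mathrm{Id})$. Fix $0<\eta<1/20$ and a large power of two $m$, and put $\varepsilon=m^{-1/2+\eta}$. For $k\le m$, let $\mathcal L_k$ consist of the paths $h_1,\dots,h_k$ in the parameter set with
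$$|h_t|\le\varepsilon,\qquad |h_t-h_u|\le\varepsilon\sqrt{|t-u|/k}.$$

**Lemma 4.** There are converters $K$ and $K'$ with
$$d_{\mathcal L_m}(K\mathsf G,\mathsf P)+d_{\mathcal L_m}(K'\mathsf P,\mathsf G)\le Cm^{-1/2+7\eta}.$$
Both conversions are exact when $h_t\equiv0$.

*Proof.* Let $B$ be the power of two in $[m^{4\eta},2m^{4\eta})$. For large $m$, $B\varepsilon^2\le1$.

Each construction below divides its horizon into $r\le m/B$ periods, all of length $B$ or all of length $2B$. Let $g_i$ be the first parameter value of period $i$. These values satisfy (4).

We use three replacements. Their costs, in squared Hellinger distance, follow from Lemma 1(b).

**(M1)** Move the parameter of each observation by at most $2\varepsilon/\sqrt r$, except in one period, where it may move by $\varepsilon$. This costs at most $CB\varepsilon^2$.

**(M2)** Exchange $\Pi_{g_i}$ and $\widetilde\Pi_{g_i}$ as the conditional law of a block $\omega_i$, in every round. By Lemma 2(d), this costs at most $CrB^3\varepsilon^4$, plus a negligible term.

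**(M3)** Give the user a packet with parameter $g_i$ in every round, in place of the counter. By Lemma 3 and data processing, this costs at most
$$C\sum_{i\le r}BJ^2\varepsilon^2/i\le CB\varepsilon^2\log^3m,$$
plus a constant times the probability of closure after the replacement.

We check that this probability is negligible. In both constructions, after (M3), $\omega_i$ has conditional law $\Pi_{g_i}$, and $e_i=\pm(\mathrm{Id}-D_i/B)$ with a fixed sign. Over any $l$ consecutive rounds, Lemma 2(c) bounds the sum of the conditional means of the $e_i$ by
$$Cl\varepsilon\le C\sqrt l\,\varepsilon\sqrt{m/B}\le C\sqrt l\,m^{-\eta}.$$
By Burkholder's inequality, the remaining martingale has $L^p$ norm at most $C_p\sqrt{l/B}$ for every $p\ge2$. Markov's inequality and a union bound over at most $m^2$ intervals give the claim.

Each replacement thus costs at most $Cm^{-1+12\eta}$.

**From $\mathsf G$ to $\mathsf P$.** Use $r=m/B$ periods of length $B$. At the start of period $i$, apply the kernel of Lemma 2(a) to the counter, obtaining $(\omega_i,Z_i')$. Leave $Z_i'$ in the counter and record $\omega_i$. This user is admissible, with $e_i=\mathrm{Id}-D_i/B$.

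During the period, emit the $B$ observations contained in $\omega_i$. At its end, use the sum of the $B$ Gaussian inputs as the fresh packet. This defines a converter.

By (M1), we may give all inputs of period $i$ the parameter $g_i$. Lemma 3 then applies. After (M3) and (M2), the outputs of period $i$ are conditionally independent draws from $P_{g_i}$. A final use of (M1) turns this source into $\mathsf P$. The total Hellinger distance is at most $Cm^{-1/2+6\eta}$.

**From $\mathsf P$ to $\mathsf G$.** We construct converters for the horizons $k=B,2B,4B,\dots,m$ and the classes $\mathcal L_k$, by induction. For $k=B$, emit independent $N(0,\mathrm{Id})$ vectors. The Hellinger error is at most $\sqrt B\varepsilon$.

Suppose a converter is given for $k=rB$, and consider the horizon $2k$. The even-indexed terms of a path in $\mathcal L_{2k}$ form a path in $\mathcal L_k$. Apply the given converter to the even-indexed observations. Open a new store, and use $r$ periods of length $2B$. At the end of period $i$, proceed as follows.

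1. Extend the $B$ odd-indexed observations of the period to a block $\omega_i$, by drawing $(S_i,D_i)$ from its conditional law under $\Pi_0$.
2. Split a packet $Z_i'$ of size $2B\,\mathrm{Id}-D_i$ from the counter, and record $(\omega_i,Z_i')$. Thus $e_i=D_i/B-\mathrm{Id}$.
3. Treat $S_i+Z_i'$ as a packet of size $2B\,\mathrm{Id}$. Split it into $2B$ packets of size $\mathrm{Id}$, to be emitted in period $i+1$.
4. Use the sum of the $B$ converted even-indexed observations of the period as the fresh packet.

In period 1, emit independent $N(0,\mathrm{Id})$ vectors.

By Lemma 1(a), we may replace the converted even-indexed observations by a true Gaussian source, at the error of the converter for horizon $k$. By (M1) and (M2), we may then assume that the fresh packet has parameter $g_i$ and that $\omega_i$ has conditional law $\Pi_{g_i}$. The user is now admissible, so (M3) lets us give $Z_i'$ the parameter $g_i$.

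By Lemma 2(a), $S_i+Z_i'$ is then a packet of size $2B\,\mathrm{Id}$ and parameter $g_i$, given the earlier records. Hence, given the scenario's seed and the outputs of earlier periods, the outputs of period $i+1$ are independent $N(g_i,\mathrm{Id})$ vectors. One more use of (M1) gives $\mathsf G$.

Each doubling adds at most $Cm^{-1/2+6\eta}$ to the Hellinger error, and there are at most $\log_2m$ doublings. This proves the bound.

Finally, let $h_t\equiv0$. Every packet then has parameter $0$, also after closure, and $\widetilde\Pi_0=\Pi_0$. No replacement changes any law, so both conversions are exact. ∎

We return to the original coordinates. The next estimator is of the type introduced by Yatracos (1985).

**Lemma 5.** Suppose $k$ observations from a regular family have conditional laws $P_{\vartheta_1},\dots,P_{\vartheta_k}$, where the predictable values $\vartheta_i$ always lie within $Ck^{-1/2}$ of one another. There is a finite-valued estimator $\hat c\in\Theta$ such that, outside an event of probability negligible in $k$,
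$$|\hat c-\vartheta_k|\le Ck^{-1/2+\eta/2},$$
and $\hat c=\theta_0$ if all $\vartheta_i$ equal $\theta_0$.

*Proof.* First we show that
$$\mathrm{TV}(P_\theta,P_c)\asymp|\theta-c|. \tag{8}$$
By (R1), $dP_\theta/dP_c-1=(\theta-c)^\top\ell_c+O(|\theta-c|^2)$ in $L^1(P_c)$. By (R2), (R3) and Hölder's inequality, $E_c|v^\top\ell_c|\asymp|v|$. This proves (8) for nearby points. Compactness and distinctness of the laws give it for all points.

Take a $k^{-1/2}$-net of $\Theta$ containing $\theta_0$, with $O(k^{d/2})$ points. Consider the sets $\{dP_a/dP_b>1\}$ for net points $a,b$. Call a net point *compatible* if its probabilities of all these sets are within $k^{-1/2+\eta/2}$ of the empirical frequencies. Choose $\hat c=\theta_0$ if $\theta_0$ is compatible or no point is. Otherwise choose the first compatible point.

By the Azuma–Hoeffding inequality, outside a negligible event all the frequencies are within $\frac12k^{-1/2+\eta/2}$ of the averages of their conditional probabilities. For large $k$, the net point nearest to $\vartheta_k$ is then compatible. Any two compatible points have total variation distance at most $2k^{-1/2+\eta/2}$. Both claims follow from (8) and the choice of $\hat c$. ∎

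#### 6.1.3. Proof of the theorem

We may assume that $n$ is large, $\eta<1/20$ and $7\eta<\rho$. We prove (2) with $7\eta$ in place of $\eta$, which suffices.

Put $t_1=0$ and $t_{b+1}=t_b+2m_b$, where $m_b$ is the largest power of two not exceeding $(n+t_b)^{2s/(2s+1)}$. Epoch $b$ is $(t_b,t_{b+1}]$. Consecutive values of $m_b$ are comparable. By (1) and $s>1/2$,
$$|\theta_t-\theta_u|\le Cm_b^{-1/2}\sqrt{|t-u|/m_b},\qquad t,u\in[t_b,t_{b+1}]. \tag{9}$$

For a centre $c$, define a *local converter* on $m_b$ observations in three steps:

1. Use Lemma 4 for $P$ to pass to $N(\theta_t,I_P(c)^{-1})$.
2. Add independent centred Gaussian noise with covariance $I_Q(c)^{-1}-I_P(c)^{-1}\succeq0$.
3. Use Lemma 4 for $Q$ to pass to $Q_{\theta_t}$.

Suppose that
$$|c-\theta_{t_b}|\le Cm_b^{-1/2+\eta/2}. \tag{10}$$
By (9), the parameters at the odd times of epoch $b$ form a path in $\mathcal L_{m_b}$, in the coordinates of either family. The same holds for the even times. By Lemmas 4 and 1(a), the local converter has Hellinger error at most $Cm_b^{-1/2+7\eta}$ on either subsequence.

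Let $\mathsf R$ be the source that draws from $Q_{\theta_t}$ at odd times and from $P_{\theta_t}$ at even times. Define $K^{(1)}$ to pass on the even observations unchanged, and to treat the odd observations of each epoch with a new local converter. Its centre is $c_1=\theta_0$ in the first epoch. For $b>1$, the centre $c_b$ is computed by Lemma 5 from the even observations of epoch $b-1$.

Compare $K^{(1)}\mathsf P$ with $\mathsf R$ by Lemma 1(b), taking the outputs of each epoch as one coordinate. The centre $c_b$ is determined by earlier outputs, and the converter retains nothing else between epochs. Declare a history bad if (10) fails for $c=c_b$. By Lemma 5 and (9), this has probability negligible in $m_b$ under $\mathsf R$. Therefore
$$d_{\mathcal C_n}(K^{(1)}\mathsf P,\mathsf R)^2
\le C\sum_bm_b^{-1+14\eta}
\le C\sum_{t\ge0}(n+t)^{-\frac{2s}{2s+1}(2-14\eta)}
\le Cn^{-2\rho+14\eta}.$$

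In the same way, construct $K^{(2)}$ from $\mathsf R$ to $\mathsf Q$. It converts the even observations, with centres estimated from the odd ones. By Lemma 1(a) and the triangle inequality, $K_n=K^{(2)}K^{(1)}$ has the required error.

On the null path, declare a history bad if $c_b\ne\theta_0$. Until then the local conversions are exact. Lemmas 1(b) and 5 bound the squared distance by $C_A\sum_bm_b^{-A}$ for every large $A$. This is negligible in $n$.

For Remark 1, estimate $c_1$ from the training sample and condition on that sample. Any fixed point of $\Theta$ can replace $\theta_0$ in the definition of the estimator. ∎

### 6.2. Proof of Theorem 2

#### 6.2.1. The paths

Fix an interior point $c$ of $\Theta$ and a large integer $k_0$. The *base path* is
$$\theta_t=\theta_0+(c-\theta_0)\min\Big\{1,\frac{\log(1+t/n)}{\log(1+k_0)}\Big\}.$$
Since $\log(1+x)\le x^s/s$, it satisfies (1) with constant $L/2$ when $k_0$ is large. It equals $c$ from time $k_0n$ on.

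Place $N=\lfloor n/m\rfloor$ disjoint intervals of length $m$ in $(k_0n,(k_0+1)n]$. On any selection of them, add the bump
$$h_t=\beta m^{-1/2}\min\{t/m,1-t/m\},\qquad 1\le t\le m,$$
in a fixed unit direction $v$.

Put $\sigma=\max\{s,1/2\}$, and suppose $n^{2\sigma/(2\sigma+1)}\le m\le n$. Over $k$ steps, the added path changes by at most
$$\beta m^{-1/2}\min\{1,k/m\}\le\beta\min\{1,(k/n)^\sigma\}\le\beta(k/n)^s.$$
For a small fixed $\beta>0$ and large $n$, all these paths belong to $\mathcal C_n$. Also, $\sum_th_t^2\to\beta^2/12$.

#### 6.2.2. Proof of part (a)

Take $m=n$. By (R1), the Hellinger affinity between the $P$-streams with and without the bump tends to
$$\exp\{-\beta^2v^\top I_P(c)v/96\}.$$
The same holds for $Q$. Kernels cannot decrease affinity, and affinity is uniformly continuous in total variation. Thus $\liminf\delta_n=0$ implies $v^\top I_Q(c)v\le v^\top I_P(c)v$. Continuity extends this to all of $\Theta$. ∎

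#### 6.2.3. Proof of part (b)

**Choice of $c$.** For either family, put $\kappa(\theta)=E_\theta\ell_\theta^3$. Then $I=a'^2\psi''$ and $\kappa=a'^3\psi'''$, so
$$a''/a'=(I'-\kappa)/(2I). \tag{11}$$
Suppose $\kappa_P=\kappa_Q$ on $\Theta$. By (11), the natural parameters are affine functions of each other, and after rescaling one statistic we may take them equal. Equality of the informations then makes $\psi_P-\psi_Q$ affine on an interval. By uniqueness of Laplace transforms, the statistics have the same laws up to a fixed shift, which was excluded.

We may therefore choose an interior point $c$ with $\kappa_P(c)\ne\kappa_Q(c)$. Take $v=1$ and $m=\lceil n^{2\sigma/(2\sigma+1)}\rceil$.

**One bump.** Let the bump be present with probability $1/2$. Fix $w>0$. An action $x\in[0,1]$ incurs loss $x^2$ if the bump is absent, and $(1-x)^2/w$ if it is present. If $\Lambda$ is the likelihood ratio of the bump, the Bayes risk is
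$$R=\tfrac12E_c\phi_w(\log\Lambda),\qquad \phi_w(y)=\frac{e^y}{e^y+w}.$$

For $\xi=\log(dP_{c+h}/dP_c)$, Taylor expansion and (11) give, up to $O(h^4)$,
$$E_c\xi=-\tfrac12Ih^2-\tfrac14I'h^3+\tfrac1{12}\kappa h^3,\qquad
E_c\xi^2=Ih^2+\tfrac12(I'-\kappa)h^3,\qquad
E_c\xi^3=\kappa h^3.$$
Moreover, $E_c\xi^4=O(h^4)$. The same formulas hold for $Q$.

Replace the summands of $\log\Lambda_P$ by those of $\log\Lambda_Q$ one at a time, and expand $\phi_w$ to third order. All derivatives of $\phi_w$ are bounded. By Lyapunov's theorem, the intermediate sums converge in law, uniformly in the position of the replacement, to $G\sim N(-\tau/2,\tau)$, where $\tau=I(c)\beta^2/12$. Hence
$$R_P-R_Q=\frac{\kappa_P(c)-\kappa_Q(c)}{24}\Big(\sum_th_t^3\Big)\big(\Psi(w)+o(1)\big),$$
where
$$\Psi(w)=E(\phi_w'-3\phi_w''+2\phi_w''')(G).$$

For $0<z<1$, we have $\int_0^\infty w^{z-1}\phi_w(y)\,dw=\pi e^{zy}/\sin(\pi z)$. Since $|\phi_w^{(j)}|\le C_j\phi_w$, we may differentiate under the integral. This gives
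$$\int_0^\infty w^{z-1}\Psi(w)\,dw=\frac{\pi}{\sin\pi z}\,z(1-z)(1-2z)\,Ee^{zG}.$$
The right side takes both signs, so $\Psi$ does too. As $\sum_th_t^3\asymp m^{-1/2}$, we can fix $w$ such that
$$0<R_P-R_Q\asymp m^{-1/2}.$$

**All bumps.** Switch the $N$ bumps on independently, each with probability $1/2$. Apply the $Q$-Bayes action to each interval. Let $\mathrm{loss}_b$ be the loss on interval $b$, and set
$$\Sigma=N^{-1/2}\sum_{b\le N}(\mathrm{loss}_b-R_Q).$$
For true $Q$-data, the summands are independent, bounded and centred. Thus $E\Sigma=0$, and every moment of $\Sigma$ is bounded in $n$.

Now use the output of an arbitrary kernel applied to $P$-data. Let $\mathcal F$ be generated by these data and the kernel's randomness. Given $\mathcal F$, the actions are fixed and the bump indicators are independent. Let $\pi_b$ be the minimal posterior risk for interval $b$. The $\pi_b$ are independent and bounded, with mean $R_P$. Since $E[\mathrm{loss}_b\mid\mathcal F]\ge\pi_b$,
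$$\Sigma\ge\Sigma':=N^{-1/2}\sum_b\big(\mathrm{loss}_b-E[\mathrm{loss}_b\mid\mathcal F]\big)+N^{-1/2}\sum_b(\pi_b-R_Q).$$
Here
$$\gamma:=E\Sigma'=\sqrt N(R_P-R_Q)\asymp\sqrt n/m\asymp n^{-\rho}.$$
By Hoeffding's inequality, applied conditionally to the first sum, every moment of $\Sigma'$ is bounded uniformly in $n$ and in the kernel.

Fix $p\ge1/\eta$. Clipping to $[-u,u]$ changes the mean of $\Sigma'$ by at most $C_pu^{-p}$. The same holds for $\Sigma$ under true $Q$-data. Take $u=(4C_p/\gamma)^{1/p}$. Since clipping is monotone, the means of the clipped $\Sigma$ under converted and true data differ by at least $\gamma/2$.

The two joint laws of the bump indicators and the stream therefore have total variation distance at least
$$\frac{\gamma}{4u}\ge c_\eta n^{-(1+\eta)\rho}.$$
This distance is an average of the distances for individual paths in $\mathcal C_n$. The kernel was arbitrary, so the same bound holds for $\delta_n$. ∎
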